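# How many overlapping communities does a network need? Sharp regularity lemmas for the Bipartite Mixed Membership Distribution-Free model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bipartite Mixed Membership Distribution-Free (BiMMDF) model of Qing and Wang leaves the distribution of the edge weights open. We ask how many communities it needs to reproduce every cut of an arbitrary bounded network to accuracy $\epsilon$. Without overlap, the answer is known to be $2^{\Theta(1/\epsilon^2)}$ for every distribution. With overlap, the distribution matters: the answer is $\Theta(1/\epsilon^2)$ for Normal weights, $2^{\Theta(1/\epsilon)}$ for Poisson weights, and $2^{\Theta(1/\epsilon^2)}$ for Bernoulli weights. More generally, we determine the logarithm of the number of communities, up to absolute constants, for every bound $\rho\ge1$ on the scaling parameter. In particular, every graph is $\epsilon$-close in cut norm to a matrix of nonnegative rank $2^{O(1/\epsilon)}$, and also to a $[0,1]$-valued matrix of rank $2^{O(1/\epsilon)}$. Both exponents are optimal. We also find the optimal exponent for nonnegative models of networks with many missing edges.

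## 1. Introduction

Ratings, purchases and authorships form bipartite weighted networks, whose nodes often take part in several communities. Qing and Wang (2022) describe such networks by BiMMDF, an extension of the mixed membership blockmodel of Airoldi et al. (2008). The weights are independent, and their mean matrix is $\Omega=\rho\Pi_rP\Pi_c'$. Qing and Wang work through eight distributions. For each one they record whether $P$ may have negative entries and how large $\rho$ may be.

These restrictions play no part in their estimator, which assumes that the network has $K$ communities. We study the restrictions when nothing is assumed about the network. *How large must $K$ be for the model to approximate an arbitrary network, and does the answer depend on the distribution?* We measure error in cut norm, the largest discrepancy in total weight between a set of row nodes and a set of column nodes.

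For non-overlapping communities the question is settled. The weak regularity lemma of Frieze and Kannan (1999) gives $2^{O(1/\epsilon^2)}$ communities. Conlon and Fox (2012) proved a matching lower bound, improving on Lovász and Szegedy (2007). The distribution is irrelevant here, because replacing fitted block values by block averages at most doubles the error.

For overlapping communities with unrestricted real coefficients, the cut decomposition of Frieze and Kannan needs only $O(1/\epsilon^2)$ terms. Finkelshtein et al. (2024) develop this into a fitting method, and Alon (2015) gives rank lower bounds for sparse matrices. Such approximations can have negative entries, so they need not be the mean of any Bernoulli or Poisson network.

For overlapping communities with restricted coefficients, the closest work concerns communication complexity. There the rank and nonnegative rank of specific matrices are bounded under entrywise approximation; see Razborov (2003) and Chakrabarti and Regev (2012). We know of no earlier cut-norm bound below $2^{O(1/\epsilon^2)}$ for approximating all graphs by nonnegative factorizations, or by low-rank probability matrices.

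This paper makes four contributions.

a) We prove that $2^{O(1/\epsilon)}$ communities suffice when $P$ is nonnegative. One can even take $P=I$.

b) We determine the full trade-off between $K$, $\rho$ and $\epsilon$, for nonnegative and for signed $P$. This answers the question for all eight distributions.

c) We solve the same problem for general factorizations with bounded entries. Degree correction does not reduce the order of $\log K$ for Bernoulli networks. Arbitrary real factors reduce it from $1/\epsilon^2$ to $1/\epsilon$.

d) For networks of density $p$ and relative error $\epsilon$, we show that nonnegative models need $(2/p)^{\Theta(1/\epsilon)}$ communities.

Section 2 defines the problem and Section 3 gives the fitting algorithm. Section 4 states the main results, Section 5 treats missing edges, and Section 6 concludes. Proofs are in the appendices.

## 2. The model and its approximation numbers

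For $n_r\times n_c$ matrices, put
$$\langle M,N\rangle=\frac1{n_rn_c}\sum_{i,j}M(i,j)N(i,j),\qquad \|M\|_\square=\max_{f\in\{\pm1\}^{n_r},\,g\in\{\pm1\}^{n_c}}\langle M,fg'\rangle .$$
This cut norm is within a factor of 4 of the version defined by subsets. We write $\operatorname{av}(M)$ for the average entry, $\|M\|_1=\operatorname{av}(|M|)$, and $\|M\|_2^2=\langle M,M\rangle$. Thus $\|M\|_\square\le\|M\|_1$. Scalar functions act on matrices entrywise, and all implied constants are absolute.

A *membership matrix* has nonnegative rows that sum to one. A node is *pure* if its row is a coordinate vector. Under BiMMDF, the entries of $A$ are drawn independently from a family $\mathcal F$, with
$$\mathbb EA=\Omega=\Pi_rB\Pi_c',\qquad B=\rho P\in\mathbb R^{K\times K},\qquad \max_{k,l}|P(k,l)|=1 .$$
We call the model *identifiable* if it meets the conditions of Qing and Wang: $P$ is invertible, and each row community and each column community has a pure node. From now on $\rho$ denotes an upper bound on the scaling parameter.

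**Definition 1.** For $1\le\rho\le\infty$, consider the following classes of matrices.

| Class | Members | Approximation number |
|---|---|---|
| $\mathcal B^+(K,\rho)$ | $\Pi_rB\Pi_c'$ with $B\in[0,\rho]^{K\times K}$ | $K^+(\epsilon,\rho)$ |
| $\mathcal B^\pm(K,\rho)$ | $\Pi_rB\Pi_c'$ with $B\in[-\rho,\rho]^{K\times K}$ | $K^\pm(\epsilon,\rho)$ |
| $\mathcal R^+(K,\rho)$ | nonnegative rank at most $K$, entries at most $\rho$ | $R^+(\epsilon,\rho)$ |
| $\mathcal R^\pm(K,\rho)$ | rank at most $K$, entries in $[-\rho,\rho]$ | $R^\pm(\epsilon,\rho)$ |

The approximation number is the least $K$ such that every $W\in[0,1]^{n_r\times n_c}$, of any size, satisfies $\|W-\Omega\|_\square\le\epsilon$ for some $\Omega$ in the class.

**Remark 1.** The classes relate to network models as follows.

- In an identifiable model, $B$ is a submatrix of $\Omega$. Its entries must therefore be possible means of $\mathcal F$.
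- The nonnegative rank is the least number of nonnegative rank-one summands. So $\mathcal R^+$ contains $\mathcal B^+$. It also covers the Poisson model of Ball et al. (2011) and the degree-corrected model of Jin et al. (2024).
- The class $\mathcal R^\pm$ contains $\mathcal B^\pm$. It also covers generalized random dot product graphs (Rubin-Delanchy et al., 2022).

## 3. A greedy algorithm for fitting the model

Each of our upper bounds starts by fitting $W$ with $\phi(Q)$. Here $Q$ is an average of sign matrices $fg'$, and $\phi:[-1,1]\to\mathbb R$ is a link function.

> **Algorithm 1.**
> *Input:* a matrix $W$, a link $\phi$, a tolerance $\eta>0$, and a positive integer $T$.
>
> 1. Make a list of $T$ pairs $(\mathbf 1,\mathbf 1)$ and $T$ pairs $(\mathbf 1,-\mathbf 1)$. Let $Q$ denote the average of $fg'$ over the pairs $(f,g)$ in the current list. Initially $Q=0$.
> 2. While some sign vectors satisfy $\langle W-\phi(Q),fg'\rangle>\eta$, replace one initial pair of each kind by two copies of $(f,g)$. This adds $fg'/T$ to $Q$.
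> 3. Return the list and $Q$.

**Lemma 1.** *Let $\phi$ be $L$-Lipschitz, let $\Phi(q)=\int_0^q\phi$, and let $T\ge L/\eta$. Suppose that*
$$G(Q):=\operatorname{av}(\Phi(Q))-\langle W,Q\rangle\ge-\eta/2\quad\text{for all }Q\in[-1,1]^{n_r\times n_c}.\tag{1}$$
*Then Algorithm 1 stops after fewer than $T$ steps, with $\|W-\phi(Q)\|_\square\le\eta$.*

This is the usual boosting argument for weak regularity; compare Trevisan et al. (2009). The work lies in choosing a link that can be realized with few communities. Overlap helps because it can average models:
$$\frac1J\sum_{a=1}^J\Pi_r^aB^a(\Pi_c^a)'=\frac{[\Pi_r^1,\dots,\Pi_r^J]}J\;\Big(J\operatorname{diag}(B^1,\dots,B^J)\Big)\;\frac{[\Pi_c^1,\dots,\Pi_c^J]'}J .\tag{2}$$
Averaging $J$ models multiplies both $K$ and $\rho$ by $J$.

For example, the link $(1+q)^k$ satisfies (1) with $k=O(1/\eta)$. The matrix $(1+Q)^k$ is an average of blockmodels that each use only $k$ cuts. A Frieze–Kannan partition instead records about $1/\eta^2$ cuts at once.

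Polynomial links appear in Gowers (2010), and approximating densities of degree $O(1/\epsilon)$ appear in Lee et al. (2015). Lovett (2016) amplifies a small bias by intersecting random rectangles, which is the mechanism behind this example.

## 4. Main results

**Theorem 1** (Number of communities). *There is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $1\le\rho\le\infty$,*

$$\text{(i)}\qquad \log K^+(\epsilon,\rho)\asymp\log R^+(\epsilon,\rho)\asymp\frac1\epsilon+\frac1{\epsilon^2\log(2\rho)},$$

$$\text{(ii)}\qquad \log K^\pm(\epsilon,\rho)\asymp\log\frac1\epsilon+\frac1{\rho\epsilon^2},$$

$$\text{(iii)}\qquad \log R^\pm(\epsilon,\rho)\asymp\log\frac1\epsilon+\frac1{\rho\epsilon}.$$

*For $\rho=1$, the approximating matrix in (iii) can be chosen with entries in $[0,1]$. For each $\epsilon$, a single network witnesses all the lower bounds.*

**Remark 2.** The upper bounds in (i) and (ii) at $\rho=1$, and those in (ii) and (iii) at $\rho=\infty$, are due to Frieze and Kannan. The lower bounds at $\rho=1$ are cut-norm counterparts of the classical and quantum communication bounds for the gap Hamming problem. The main new statements are the upper bounds $2^{O(1/\epsilon)}$ and the matching bounds for every $\rho$.

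We now return to random networks. Let $K_{\mathcal F}(\epsilon)$ be the least $K$ with the following property. Whenever $\min(n_r,n_c)$ is large enough, every $W\in[0,1]^{n_r\times n_c}$ admits an identifiable BiMMDF with family $\mathcal F$ and $K$ communities such that $\mathbb E\|A-W\|_\square\le\epsilon$.

**Corollary 1** (Dependence on the distribution). *For $0<\epsilon\le\epsilon_0$, the following holds.*

| Family $\mathcal F$ | Closure of its set of means | $K_{\mathcal F}(\epsilon)$ |
|---|---|---|
| Normal or Logistic, with fixed variance | $\mathbb R$ | $\Theta(1/\epsilon^2)$ |
| Poisson, Exponential, or Uniform$(0,2\Omega(i,j))$ | $[0,\infty)$ | $2^{\Theta(1/\epsilon)}$ |
| Binomial with $m$ trials | $[0,m]$ | $2^{\Theta(1/\epsilon+1/(\epsilon^2\log 2m))}$ |
| Bernoulli | $[0,1]$ | $2^{\Theta(1/\epsilon^2)}$ |
| Signed, with weights $\pm1$ | $[-1,1]$ | $2^{\Theta(1/\epsilon^2)}$ |

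**Example 1 (Bernoulli).** Overlap changes only the constant in the Conlon–Fox exponent. By the bound on $R^+(\epsilon,1)$, the same is true of overlap combined with degree correction. In contrast, part (iii) gives a matrix of edge probabilities of rank $2^{O(1/\epsilon)}$.

**Example 2 (Poisson and Binomial).** A Poisson model needs far fewer communities than a Bernoulli model, even for an unweighted target. In the worst case it must use very large means to do so. By (i), nonnegative rank $2^{O(1/\epsilon)}$ forces some entries of size $2^{\Omega(1/\epsilon)}$. Binomial weights reach the Poisson exponent exactly when $\log m\gtrsim1/\epsilon$.

**Example 3 (Normal).** With signed $P$, the scaling parameter is much more effective. By (ii), polynomially many communities suffice exactly when $\rho\gtrsim1/(\epsilon^2\log(1/\epsilon))$.

## 5. Missing edges

Qing and Wang obtain sparse networks by multiplying the weights by a binary mask. We allow any mask and take the masked network as the target. If its average weight is $p$, the relevant accuracy is $\epsilon p$. Theorem 1 would then give $2^{O(1/(\epsilon p))}$ communities, but the true dependence on $1/p$ is polynomial.

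**Theorem 2** (Sparse networks). *There are constants $c,C>0$ such that the following holds for $0<p\le1$ and $0<\epsilon\le\epsilon_0$.*

*(a) If $W\in[0,1]^{n_r\times n_c}$ and $\operatorname{av}(W)\le p$, there are membership matrices with $K\le(2/p)^{C/\epsilon}$ columns such that*
$$\|W-pK\,\Pi_r\Pi_c'\|_\square\le\epsilon p .$$

*(b) For some such $W$, every nonnegative $\Omega$ with $\|W-\Omega\|_\square\le\epsilon p$ has nonnegative rank at least $(2/p)^{c/\epsilon}$. If the entries of $\Omega$ are at most one, its nonnegative rank is at least $(2/p)^{c/\epsilon^2}$.*

**Remark 3.** In (a) we have $P=I$, and the mean weight between two nodes is proportional to the number of communities they share. The model can be computed in randomized time polynomial in $n_r+n_c$ and $K$. To do so, implement Step 2 with the constant-factor cut-norm approximation of Alon and Naor (2006), and reduce $\eta$ by that factor. This changes only $C$.

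## 6. Conclusion and future work

The set of means allowed by the weight distribution determines how many communities BiMMDF needs to describe a general network. A line, a half-line and a bounded interval give three different orders, and Theorem 1 gives the transitions between them.

These are worst-case statements. Our constants are large, and we make no claim about the best $K$ for a particular data set. It would be interesting to find the leading constants in the exponents. Another question is how the answer changes if subgraph counts must also be reproduced, since cut-norm closeness alone does not control them when $\rho$ is large.

## References

- Airoldi, E., Blei, D., Fienberg, S., & Xing, E. (2008). Mixed membership stochastic blockmodels. *J. Mach. Learn. Res.*, 9.
- Alon, N. (2015). Approximating sparse binary matrices in the cut-norm. *Linear Algebra Appl.*, 486.
- Alon, N., & Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35.
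- Ball, B., Karrer, B., & Newman, M. (2011). Efficient and principled method for detecting communities in networks. *Phys. Rev. E*, 84.
- Chakrabarti, A., & Regev, O. (2012). An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 41.
- Conlon, D., & Fox, J. (2012). Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.*, 22.
- Finkelshtein, B., Ceylan, İ., Bronstein, M., & Levie, R. (2024). Learning on large graphs using intersecting communities. arXiv:2405.20724.
- Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19.
- Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. Lond. Math. Soc.*, 42.
- Jin, J., Ke, Z. T., & Luo, S. (2024). Mixed membership estimation for social networks. *J. Econometrics*, 239.
- Lee, J., Raghavendra, P., & Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*.
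- Lovász, L., & Szegedy, B. (2007). Szemerédi's lemma for the analyst. *Geom. Funct. Anal.*, 17.
- Lovett, S. (2016). Communication is bounded by root of rank. *J. ACM*, 63.
- Qing, H., & Wang, J. (2022). Bipartite mixed membership distribution-free model. A novel model for community detection in overlapping bipartite weighted networks. arXiv:2211.00912.
- Razborov, A. (2003). Quantum communication complexity of symmetric predicates. *Izv. Math.*, 67.
- Rubin-Delanchy, P., Cape, J., Tang, M., & Priebe, C. (2022). A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B*, 84.
- Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. CCC*.

## Appendix A. Proofs of the upper bounds

We use the Frieze–Kannan lemma in the following form. If $W$ has entries in $[-1,1]$, its rows and its columns can be partitioned into $2^{O(1/\eta^2)}$ parts so that the matrix of block averages is within $\eta$ of $W$ in cut norm.

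We also need a standard tail bound. If $S$ is a sum of $k$ independent uniform signs and $0<h\le k$, then
$$\mathbb P(S\ge h)\ge11^{-b},\qquad b=\lceil8h^2/k\rceil.\tag{3}$$
For $b\ge k$, the event that all signs are positive suffices. Otherwise, split the signs into $b$ groups of size at least $k/(2b)$. By Paley–Zygmund and symmetry, each group has sum at least $\sqrt{k/(8b)}$ with probability at least $3/32>1/11$. If all groups do, then $S\ge\sqrt{kb/8}\ge h$.

### A.1. Proof of Lemma 1

During the first $T$ steps, the entries of $Q$ stay in $[-1,1]$. One step changes $G$ by at most
$$-\frac1T\langle W-\phi(Q),fg'\rangle+\frac L{2T^2}<-\frac\eta{2T}.$$
Since $G(0)=0$, completing $T$ steps would contradict (1). ∎

Every link below is Lipschitz. When $T$ is not specified, take $T=\lceil L/\eta\rceil$.

### A.2. Proof of Theorem 2(a)

Take
$$\eta=\epsilon p/2,\qquad k=\lceil4(1+2\log(1/p))/\epsilon\rceil,\qquad \phi(q)=p(1+q)^k.$$
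Then $\phi(q)\ge1$ for $q\ge q_0:=p^{-1/k}-1$, and $q_0\le2\log(1/p)/k$.

For $w\in[0,1]$, the quantity $\Phi(q)-wq=\int_0^q(\phi-w)$ is at least $-p/k$ when $q\le0$. It is at least $-wq_0$ when $q\ge0$. Hence $G\ge-p/k-pq_0\ge-\eta/2$, and Lemma 1 applies.

Draw $k$ pairs $(f_s,g_s)$ independently and uniformly from the returned list, and set
$$H(i,j)=p2^k\,1\{f_s(i)=g_s(j)\text{ for all }s\le k\}.$$
This is a non-overlapping model with $2^k$ communities and block matrix $p2^kI$. Each equality has probability $(1+Q(i,j))/2$, so $\mathbb EH=\phi(Q)$.

The average $\bar H$ of $J=\lceil4^{k+1}/\epsilon^2\rceil$ independent copies satisfies
$$\mathbb E\|\bar H-\phi(Q)\|_1\le p2^k/\sqrt J\le\eta.$$
Some realization is therefore within $2\eta=\epsilon p$ of $W$. By (2), it has $K=J2^k=2^{O(k)}$ communities and block matrix $pKI$. ∎

### A.3. Upper bound in Theorem 1(i)

Since $R^+\le K^+$, it suffices to bound $K^+$. If $\rho<11^7$, use the Frieze–Kannan lemma. Otherwise put
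$$\eta=\frac\epsilon2,\qquad h=\Big\lceil\frac2\eta\Big\rceil,\qquad b=\min\Big\{h,\Big\lfloor\frac{\log\rho}{7\log11}\Big\rfloor\Big\},\qquad k=\Big\lceil\frac{8h^2}b\Big\rceil,\qquad J=11^{6b}.$$

*The link.* Under $\mathbb P_q$, let $S$ be a sum of $k$ independent signs of mean $q$. Define
$$\rho_0=1/\mathbb P_0(S\ge h),\qquad \phi(q)=\rho_0\,\mathbb P_q(S\ge h).$$
By (3), $\rho_0\le11^b$. For $q\ge0$ we have $\phi(q)\ge1$. For $q<0$, the likelihood ratio of $\mathbb P_q$ to $\mathbb P_0$ on $\{S\ge h\}$ is
$$(1-q^2)^{(k-S)/2}(1+q)^S\le(1+q)^h,$$
so $\phi(q)\le(1+q)^h$. Therefore $\Phi(q)\ge\max(q,0)-1/h$, which implies (1). Run Algorithm 1.

*Sampling.* Draw $k$ pairs independently from the list and put
$$H(i,j)=\rho_0\,1\Big\{\sum_{s\le k}f_s(i)g_s(j)\ge h\Big\}.$$
Then $\mathbb EH=\phi(Q)$. Also, $H$ is constant on the blocks of a row partition and a column partition, each with at most $2^k$ parts. Choose realizations $H_1,\dots,H_J$ whose average satisfies $\|\bar H-\phi(Q)\|_1\le\rho_0/\sqrt J$. This error may exceed $\eta$, so a correction is needed.

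*Correction.* At each entry, move all the values $H_a(i,j)$ toward $0$, or all toward $\rho_0$, until their average equals $\phi(Q(i,j))$. Call the resulting matrices $H_a^*$. At a given entry all changes have the same sign. Hence
$$\frac1J\sum_a\|H_a^*-H_a\|_2^2\le\rho_0\|\bar H-\phi(Q)\|_1\le\frac{\rho_0^2}{\sqrt J}\le\frac1b .$$

Let $E_a$ be the matrix of block averages of $H_a^*$ over the $a$-th pair of partitions. Block averaging is an orthogonal projection, so
$$\mathcal E:=\frac1J\sum_a\|H_a^*-E_a\|_2^2\le\frac1b.$$
Suppose that $\langle\phi(Q)-J^{-1}\sum_aE_a,fg'\rangle>\eta$ for some sign vectors $f,g$. Refine all $J$ row partitions by $f$ and all $J$ column partitions by $g$, and recompute the $E_a$.

Every matrix $E_a+tfg'$, with the old $E_a$, is constant on the new blocks. Thus the $a$-th squared error drops by at least $\langle H_a^*-E_a,fg'\rangle^2$. By Jensen's inequality, $\mathcal E$ drops by more than $\eta^2$. The process therefore ends after at most $1/(b\eta^2)$ refinements.

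At the end, $J^{-1}\sum_aE_a$ is within $2\eta=\epsilon$ of $W$. Each $E_a$ has entries in $[0,\rho_0]$, and $J\rho_0\le11^{7b}\le\rho$. By (2), the average belongs to $\mathcal B^+(K,\rho)$ with
$$\log_2K\le\log_2J+k+\frac1{b\eta^2}=O\Big(b+\frac{h^2}b\Big)=O\Big(\frac1\epsilon+\frac1{\epsilon^2\log(2\rho)}\Big).\qquad∎$$

### A.4. Upper bound in Theorem 1(ii)

By monotonicity we may assume $\rho\le\epsilon^{-2}$. Put
$$\eta=\epsilon/2,\qquad m=\lceil4/\eta\rceil,\qquad T=m^2,\qquad N=2T,\qquad\theta=\min(1,4/\rho).$$
Let $\psi(z)$ be $mz/\theta$ clipped to $[-\rho,\rho]$.

*The link.* For $q\in T^{-1}\mathbb Z\cap[-1,1]$, let $Z_q$ be the average of $N$ independent signs, of which $T(1+q)$ have mean $\theta$ and the rest have mean $-\theta$. Set $\phi(q)=\mathbb E\psi(Z_q)$ and interpolate linearly. The function $\phi$ is odd.

Passing from $q$ to $q+1/T$ changes the mean of one sign. Let $Z'$ be the sum of the other signs divided by $N$. Then
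$$\phi(q+1/T)-\phi(q)=\theta\,\mathbb E\big[\psi(Z'+1/N)-\psi(Z'-1/N)\big]\in[0,1/m].$$
So $\phi$ is nondecreasing and $m$-Lipschitz.

We claim that $\phi(2/m)\ge1$. If $\theta=1$, then $Z_q=q$ and the claim is immediate. Otherwise $\psi$ is linear on $[-4/m,4/m]$. For grid points $0\le q<2/m$, the variable $Z'$ has mean in $[0,2/m]$ and variance at most $1/(2m^2)$. By Chebyshev's inequality, $|Z'|\le3/m$ with probability at least $1/2$. Each of these $2m$ increments is therefore at least $1/(2m)$, which proves the claim.

It follows that $\Phi(q)\ge|q|-2/m$, so (1) holds. Since $T\ge m/\eta$, Lemma 1 gives a list $(f_s,g_s)_{s\le N}$ with $\|W-\phi(Q)\|_\square\le\eta$.

*The memberships.* Let $\alpha_i$ and $\beta_j$ be the product laws on $\{\pm1\}^N$ with coordinate means $\sqrt\theta f_s(i)$ and $\sqrt\theta g_s(j)$. For independent $x\sim\alpha_i$ and $y\sim\beta_j$, the products $x_sy_s$ are independent with means $\theta f_s(i)g_s(j)$. Hence
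$$\phi(Q(i,j))=\mathbb E\,\psi(x\cdot y/N).$$
The density $\ell_i$ of $\alpha_i$ with respect to the uniform law has second moment $(1+\theta)^N\le V:=e^{\theta N}$.

Draw $x^1,\dots,x^K,y^1,\dots,y^K$ independently and uniformly. Let $\Pi_r(i,k)$ be proportional to $\ell_i(x^k)$, with an arbitrary membership row if all these values vanish. Define $\Pi_c$ in the same way, and set $B(k,l)=\psi(x^k\cdot y^l/N)$.

For any function $u$ with $|u|\le\rho$,
$$\Big|\sum_k\Pi_r(i,k)u(x^k)-\frac1K\sum_k\ell_i(x^k)u(x^k)\Big|\le\rho\,\Big|1-\frac1K\sum_k\ell_i(x^k)\Big|.$$
The second-moment bound now gives
$$\mathbb E\Big|\sum_k\Pi_r(i,k)u(x^k)-\mathbb E_{\alpha_i}u\Big|\le2\rho\sqrt{V/K}.$$
Apply this to the rows, conditionally on the $y^l$, and then to the columns. We obtain
$$\mathbb E\|\Pi_rB\Pi_c'-\phi(Q)\|_1\le4\rho\sqrt{V/K}.$$
This is at most $\eta$ for $K=\lceil16\rho^2V/\eta^2\rceil$. For that choice, $\log K=O(\log(1/\epsilon)+1/(\rho\epsilon^2))$. ∎

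### A.5. Upper bound in Theorem 1(iii)

We prove the bound for all targets with entries in $[-1,1]$. Applying it to $2W-1$ with $\rho=1$ then gives a $[0,1]$-valued approximation of $W$, at the cost of one extra rank.

Assume $\rho\le1/\epsilon$ and put $\eta=\epsilon/4$. At a cost of $\eta$, the Frieze–Kannan lemma lets us assume that $W$ is constant on $2^{O(1/\eta^2)}$ blocks. Algorithm 1 can then use sign vectors that are constant on the parts. Indeed, such vectors attain the cut norm of any block-constant matrix.

*The link.* Let $m$ be the least odd integer with $m\ge126/(\rho\eta)$, and let $C_m$ be the Chebyshev polynomial of degree $m$. Define
$$\kappa(u)=\Big(\frac{C_m(u)}{mu}\Big)^4,\qquad I_m=\int_0^1\kappa,\qquad \phi(q)=\frac\rho{I_m}\int_0^q\kappa .$$
Then $\phi$ is an odd increasing polynomial with $|\phi|\le\rho$ on $[-1,1]$.

Since $|C_m(u)|=|\sin(m\arcsin u)|$, we have $\kappa(u)\le\min(1,(mu)^{-4})$ on $[0,1]$, and $\kappa\ge(2/\pi)^4$ on $[0,1/m]$. Consequently $1/(7m)\le I_m\le4/(3m)$. We claim that
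$$\int_0^1(1-\phi)_+\le\frac{63}{\rho m}.$$
If $\rho\ge9$, this follows from $\phi(q)\ge\rho mq/9$ on $[0,1/m]$. If $\rho<9$, use $(1-\phi(q))_+\le I_m^{-1}\int_q^1\kappa$. The integral of the right side is $I_m^{-1}\int_0^1u\kappa(u)\,du\le7/m$.

Thus $\Phi(q)\ge|q|-\eta/2$, and Lemma 1 applies.

*The rank.* The absolute values of the coefficients of $C_m$ sum to at most $3^m$. So those of $\phi$ sum to some $\Lambda\le\rho e^{O(m)}$.

Each entrywise power of $Q$ is an average of rank-one sign matrices. Hence $\phi(Q)=\Lambda\,\mathbb E[uv']$ for random sign vectors $u,v$ that are constant on the parts. By Hoeffding's inequality and a union bound over the blocks, some average of $O(\Lambda^2\eta^{-4})$ copies of $\Lambda uv'$ is within $\eta$ of $\phi(Q)$ at every entry.

Divide this average by $1+\eta/\rho$. Its entries then lie in $[-\rho,\rho]$, and each has moved by at most $\eta$. The total error is at most $4\eta=\epsilon$. The logarithm of the rank is $O(\log(1/\epsilon)+1/(\rho\epsilon))$. ∎

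## Appendix B. Proofs of the lower bounds

### B.1. The network

We use a discrete, sparse version of the inner-product graph of Lovász and Szegedy (2007). Let $p\le1/11$ and let $\delta>0$ be smaller than a suitable absolute constant. Put
$$b=\Big\lfloor\frac{\log(1/p)}{\log11}\Big\rfloor,\qquad d=\Big\lfloor\frac b{8\cdot10^4\,\delta^2}\Big\rfloor,\qquad h=\sqrt{db/8}.$$
Then $h\le d$, $\;\delta d\le h/100$, and $h\asymp\log(2/p)/\delta$.

Index the rows and the columns by $\{\pm1\}^d$, and let $S(x,y)=x\cdot y$. By (3), the fraction $p_0$ of pairs with $S\ge h$ is at least $p$. Define
$$W=(p/p_0)\,1\{S\ge h\}.$$
Its entries lie in $[0,1]$, all its row and column averages equal $p$, and $\langle W,S\rangle\ge ph$.

Throughout this appendix, suppose that $\|W-\Omega\|_\square\le\delta p$. Since $S$ is a sum of $d$ rank-one sign matrices,
$$\langle\Omega,S\rangle\ge ph-\delta pd\ge0.99\,ph,\qquad|\operatorname{av}(\Omega)-p|\le\delta p.\tag{4}$$

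For Theorem 1 we take $p=1/11$ and $\delta=11\epsilon$, so that $d\asymp\epsilon^{-2}$ and $h\asymp\epsilon^{-1}$. The same network serves in Theorem 2(b) for densities above $1/11$. For smaller densities we take $\delta=\epsilon$.

### B.2. A correlation inequality

For a law $\alpha$ on $\{\pm1\}^d$, let $v_\alpha$ be its mean vector. Let $D(\alpha)$ be its relative entropy with respect to the uniform law. Put $a_t=\mathbb E_\alpha[X_t\mid X_{<t}]$. Jensen's inequality, Pinsker's inequality and the chain rule give
$$|v_\alpha|^2\le\sum_t\mathbb Ea_t^2\le2D(\alpha).\tag{5}$$

The next lemma is a quantitative variant of Corollary 3.8 of Chakrabarti and Regev (2012). We prove it directly.

**Lemma 2.** *There is an absolute constant $C_1\ge3$ such that, for all laws $\alpha,\beta$ on $\{\pm1\}^d$ and all $0\le\lambda\le1/8$,*
$$\log\mathbb E_{\alpha\otimes\beta}\prod_t(1+\lambda X_tY_t)\ge\lambda\,v_\alpha\cdot v_\beta-C_1\lambda^2\big(D(\alpha)+D(\beta)\big).$$

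*Proof.* Put $b_t=\mathbb E_\beta[Y_t\mid Y_{<t}]$, $\xi_t=X_t-a_t$ and $\zeta_t=Y_t-b_t$. Let $\pi$ have density $\prod_t(1+\lambda\xi_t\zeta_t)$ with respect to $\alpha\otimes\beta$. Each factor is at least $1/2$.

Summing out coordinates in reverse order shows that $\pi$ is a probability law with marginals $\alpha$ and $\beta$. Given the joint past, the law of $(X_t,Y_t)$ under $\pi$ is the product law with means $a_t,b_t$, reweighted by $1+\lambda\xi_t\zeta_t$. In particular, $\xi_t$ and $\zeta_t$ are martingale differences for the joint filtration, and
$$\mathbb E_\pi[\xi_t\zeta_t\mid X_{<t},Y_{<t}]=\lambda(1-a_t^2)(1-b_t^2).$$

Any function of $X$ can be written as $F=\mathbb EF+\sum_tF_t(X_{<t})\xi_t$, with $\operatorname{Var}F=\sum_t\mathbb E[F_t^2(1-a_t^2)]$. Expand a function $H$ of $Y$ in the same way. The martingale property and Cauchy–Schwarz give
$$|\operatorname{Cov}_\pi(F,H)|=\lambda\Big|\sum_t\mathbb E_\pi\big[F_tH_t(1-a_t^2)(1-b_t^2)\big]\Big|\le\lambda\sqrt{\operatorname{Var}F\,\operatorname{Var}H}.$$
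Apply this to $F=a_t$ and $H=b_t$, sum over $t$, and use (5). This yields
$$\sum_t\mathbb E_\pi[a_tb_t]\ge v_\alpha\cdot v_\beta-\lambda\big(D(\alpha)+D(\beta)\big).\tag{6}$$

Changing measure to $\pi$ and applying Jensen's inequality gives
$$\log\mathbb E_{\alpha\otimes\beta}\prod_t(1+\lambda X_tY_t)\ge\sum_t\mathbb E_\pi\Gamma(\lambda,a_t,b_t),$$
where
$$\Gamma(\lambda,a,b)=\sum_{x,y=\pm1}\frac{(1+ax)(1+by)}4\big(1+\lambda(x-a)(y-b)\big)\log\frac{1+\lambda xy}{1+\lambda(x-a)(y-b)}.$$

This function is smooth on a neighborhood of $[0,1/8]\times[-1,1]^2$. At $\lambda=0$ it vanishes, and its derivative in $\lambda$ is $ab$. Hence $\Gamma=\lambda ab+\lambda^2\Delta(\lambda,a,b)$ with $\Delta$ smooth.

Moreover, $\Delta(\lambda,0,0)=0$ and $\Delta(\lambda,-a,-b)=\Delta(\lambda,a,b)$. So the gradient of $\Delta$ in $(a,b)$ vanishes at the origin. By Taylor's theorem and compactness, $|\Delta|\le C(a^2+b^2)$ for an absolute constant $C$. The lemma now follows from (5) and (6). ∎

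### B.3. Lower bounds in Theorem 1(i) and Theorem 2(b)

Let $\Omega$ have nonnegative rank at most $K$. Let $\nu$ be the law with density $\Omega/\operatorname{av}(\Omega)$ with respect to the uniform law on pairs. Then $\nu$ is a mixture $\sum_{k\le K}w_k\,\alpha_k\otimes\beta_k$.

Put $\bar D=\sum_kw_k(D(\alpha_k)+D(\beta_k))$. By (4) and (5),
$$0.9h\le\mathbb E_\nu S=\sum_kw_k\,v_{\alpha_k}\cdot v_{\beta_k}\le\bar D.\tag{7}$$

To bound $\bar D$, let $\alpha$ be the first marginal of $\nu$, and let $u\le2^d$ be its density. Testing $W-\Omega$ against matrices $f\mathbf 1'$ gives $\mathbb E_x|\operatorname{av}(\Omega)u(x)-p|\le\delta p$. Together with (4), this implies $\mathbb E_x(u-1)_+\le2\delta$.

Pointwise, $u\log u\le(u-1)_+(1+d\log2)$. Therefore $D(\alpha)\le4\delta d\le h/25$.

The difference $\sum_kw_kD(\alpha_k)-D(\alpha)$ is the mutual information between $X$ and the mixture label, so it is at most $\log K$. The columns satisfy the same bounds. Hence $\bar D\le2\log K+2h/25$, and (7) gives
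$$\log K\ge0.4h,\qquad\bar D\le3\log K.\tag{8}$$

Now suppose also that $\Omega\le\rho$. The function $\prod_t(1+\lambda x_ty_t)$ is nonnegative and has uniform average one. Its mean under $\nu$ is therefore at most $2\rho/p$. Concavity of the logarithm, Lemma 2, (7) and (8) give
$$\log(2\rho/p)\ge0.9\lambda h-3C_1\lambda^2\log K .$$
Take $\lambda=0.15h/(C_1\log K)$, which is at most $1/8$ by (8). We obtain
$$\log K\gtrsim\frac{h^2}{\log(2\rho/p)}.\tag{9}$$
With the parameters of B.1, (8) and (9) prove both statements. ∎

### B.4. Lower bound in Theorem 1(ii)

Define the $d\times d$ matrix $M(\Omega)=\mathbb E_{x,y}[\Omega(x,y)\,xy']$. The network $W$ is invariant under simultaneous permutations and sign changes of the coordinates. Hence $M(W)=\mu I$, with $\mu\ge ph/d\asymp d^{-1/2}$.

We use Grothendieck's inequality in the following form. For any matrix $E$ and Euclidean vectors $u_i,v_j$,
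$$\big|\langle E,(u_i\cdot v_j)_{i,j}\rangle\big|\le2\|E\|_\square\max_i|u_i|\max_j|v_j|.$$
Suppose that $s$ singular values of $M(\Omega)$ are at most $\mu/2$. Let $V$ project onto the span of the corresponding right singular vectors. Then
$$s\mu/2\le\operatorname{tr}\big(V(M(W)-M(\Omega))\big)=\mathbb E_{x,y}\big[(W-\Omega)(x,y)\,(Vx)\cdot y\big]\le2\delta pd.$$
It follows that $s\le4\delta d^2/h\le d/25$. So at least $24d/25$ singular values exceed $\mu/2$. In particular,
$$\operatorname{rank}\Omega\ge d/2\gtrsim\epsilon^{-2}.\tag{10}$$

Now let $\Omega=\Pi_rB\Pi_c'\in\mathcal B^\pm(K,\rho)$, and discard empty communities. Let $w_k=\mathbb E_x\Pi_r(x,k)$, and let $\alpha_k$ have density $\Pi_r(\cdot,k)/w_k$. Then $D(\alpha_k)\le\log(1/w_k)$.

By (5), the matrix $U$ with rows $\sqrt{w_k}\,v_{\alpha_k}'$ satisfies $\|U\|_F^2\le2\log K$. Define $\tilde w_l$ and $\tilde U$ likewise for the columns. Then
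$$M(\Omega)=U'\tilde B\tilde U,\qquad\tilde B(k,l)=\sqrt{w_k\tilde w_l}\,B(k,l),\qquad\|\tilde B\|_F\le\rho.$$
Take $j=\lceil d/6\rceil$. The product inequality for singular values gives
$$\frac\mu2\le\sigma_{3j-2}(M(\Omega))\le\sigma_j(U)\,\sigma_j(\tilde B)\,\sigma_j(\tilde U)\le\frac{2\rho\log K}{j^{3/2}}.$$
Thus $\log K\gtrsim d/\rho\asymp1/(\rho\epsilon^2)$. Combining this with (10) proves the bound. ∎

### B.5. Lower bound in Theorem 1(iii)

We follow the trace-norm method of Razborov (2003). Let $\Omega\in\mathcal R^\pm(K,\rho)$. By (10), $K\ge2$. The polynomial
$$F(\lambda)=\mathbb E_{x,y}\Big[\Omega(x,y)\prod_t(1+\lambda x_ty_t)\Big]=\sum_sc_s\lambda^s$$
satisfies $|F|\le\rho$ on $[-1,1]$.

Write $\chi_I(x)=\prod_{t\in I}x_t$. Then $c_s=\sum_{|I|=s}\mathbb E[\Omega(x,y)\chi_I(x)\chi_I(y)]$. The summands are the diagonal entries of $2^{-d}\Omega$ in the orthonormal basis $2^{-d/2}\chi_I$. Hence $\sum_s|c_s|$ is at most the trace norm of $2^{-d}\Omega$, which is at most $\rho\sqrt K$.

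Truncate $F$ at degree $m=\lceil\log_2K\rceil$. On $[-1/2,1/2]$, the discarded terms contribute at most $2^{-m}\rho\sqrt K\le\rho$. The truncated polynomial is therefore bounded by $2\rho$ on that interval. Bernstein's inequality for the derivative at the midpoint gives $|c_1|\le4\rho m$.

On the other hand, $c_1=\langle\Omega,S\rangle\gtrsim1/\epsilon$ by (4). Hence $\log K\gtrsim1/(\rho\epsilon)$. Together with (10), this completes the proof of Theorem 1. ∎

## Appendix C. Proof of Corollary 1

*Upper bounds.* First choose $\Omega=\Pi_rB\Pi_c'$ within $\epsilon/2$ of $W$, as follows.

- For Bernoulli and Binomial weights, use Theorem 1(i) with $\rho=1$ and $\rho=m$, respectively.
- For Poisson, Exponential and Uniform weights, use Theorem 1(i) with $\rho=e^{1/\epsilon}$.
- For signed weights, use Theorem 1(ii) with $\rho=1$.
- For Normal and Logistic weights, use Lemma 1 with $\eta=\epsilon/2$, $\phi(q)=q/\eta$ and $T=\lceil\eta^{-2}\rceil$. Condition (1) holds because $q^2/(2\eta)-|q|\ge-\eta/2$. By (2), $\phi(Q)\in\mathcal B^\pm(4T,2T/\eta)$.

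In each case $K$ and $\rho$ are finite and do not depend on the size of $W$. An arbitrarily small perturbation makes $B$ invertible and places its entries in the interior of the set of means.

Next, overwrite the first $K$ rows of $\Pi_r$ and of $\Pi_c$ with the identity matrix. The model is now identifiable. This step changes $\Omega$ by at most $2\rho K(n_r^{-1}+n_c^{-1})$ in $\|\cdot\|_1$.

The entries of $Z=A-\Omega$ have variances at most some $\sigma^2$ that does not depend on the size. Write $Z_i$ for the $i$-th row, and let $s_i$ be independent uniform signs. Symmetrization and the contraction principle give
$$\mathbb E\max_g\sum_i|Z_i\cdot g|\le\max_g\sum_i\mathbb E|Z_i\cdot g|+2\,\mathbb E\max_g\sum_is_i\,Z_i\cdot g\le\sigma n_r\sqrt{n_c}+2\sigma n_c\sqrt{n_r}.$$
So $\mathbb E\|A-\Omega\|_\square\le\sigma(n_c^{-1/2}+2n_r^{-1/2})$. The total error is at most $\epsilon$ once $\min(n_r,n_c)$ is large enough.

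*Lower bounds.* Replace every node of the network in B.1 by the same large number of copies. Suppose an identifiable model approximates this enlarged network with expected error at most $\epsilon$. By Jensen's inequality, its mean matrix also has error at most $\epsilon$.

Average the membership vectors over the copies of each node. This does not increase the error, and it gives an approximation of the original network with the same block matrix $B$. By Remark 1, the entries of $B$ are possible means of $\mathcal F$. The stated bounds now follow from (10), B.3 and B.4. ∎
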